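# Noninteracting trapped fermions at a barrier top: sharp corrections to the inverted parabola kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of $N$ noninteracting spinless fermions in a continuous confining potential in $d$ dimensions, with the Fermi energy close to a critical value of the potential. Suppose that the potential is $C^{2,\alpha}$ near the critical point and that its Hessian there has a negative eigenvalue. We prove that the rescaled correlation kernel converges locally uniformly to that of the quadratic approximation, with an error $O(1/\ln N)$, and we find the best constant valid for all such potentials. For $d=1$ the limit is the inverted parabola kernel predicted by Smith, Dean, Le Doussal, Majumdar and Schehr. For smooth one-dimensional double wells with simple outer turning points, we show that the $1/\ln N$ term is an explicit sawtooth function, away from its jumps. If the barrier of such a well is instead flat, of even order at least four, the rescaled kernel has no limit, and we describe its limits along subsequences.

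## I. INTRODUCTION

The positions of noninteracting fermions in a trap are correlated through the Pauli principle. At zero temperature they form a determinantal point process, whose kernel takes universal forms at large $N$: the sine kernel in the bulk, the Airy kernel at a generic edge, and their analogues in higher dimensions [1]. Deleporte and Lambert [2] proved this for smooth potentials. In terms of the effective Planck constant $h\asymp N^{-1/d}$, their errors are $O(h)$ in the bulk and $O(h^{1/3})$ at edge points where the force is nonzero.

The force vanishes where two Fermi gases merge over a barrier. Smith, Dean, Le Doussal, Majumdar and Schehr [3] studied this situation in one dimension. They replaced the potential by its quadratic approximation, obtained the *inverted parabola* (IP) kernel, and indicated an extension to $d>1$. The replacement is heuristic and comes without an error estimate. It is also delicate, since a particle leaves an inverted parabola for good, whereas a trap sends it back after a time that can be as short as $\ln(1/h)$.

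Several rigorous results are close to this problem. Strong resolvent convergence gives limits of spectral projectors, without a rate, as in the work of Bornemann [4]. The energy levels near a parabolic barrier top, and their logarithmic density, were found by Colin de Verdière and Parisse, by Bleher, and by Brummelhuis, Paul and Uribe [5–7]. Alexandrova, Bony and Ramond [8] described the spectral function microlocally at a global maximum, where nothing returns. We know of no earlier sharp estimate for the kernel at an unstable critical point inside a trap.

How much does the kernel remember of the rest of the trap? We give three answers.

1. At a $C^{2,\alpha}$ critical point with an unstable direction, in any dimension, the quadratic approximation gives the correct limit. The error is $O(1/\ln(1/h))$, with an explicit constant that radial double wells attain (Theorem 1).
2. For smooth one-dimensional double wells the leading error is, away from its jumps, an explicit kernel of rank at most two. It oscillates with the classical actions of the wells (Theorem 2).
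3. For such wells with a flat barrier, the actions enter at leading order and there is no limit (Theorem 3).

We borrow several ideas. Propagation for logarithmic times yields logarithmic remainders in Bérard's work [9]. Wave packets on these time scales were studied in Ref. [10], and doubling the accessible time by evolving both forward and backward is familiar from Ref. [11]. The sharp constant comes from Beurling's extremal function [12]. The sawtooth is analogous to Safarov's oscillating term at a focal point [13]. The Green's function approach to fermion kernels appears in Refs. [3,14].

Section II fixes the model and the scales, and Section III constructs the limiting kernel. Section IV states the three theorems, and Section V applies them to counting statistics. Section VI discusses the size of the corrections and nonzero temperature. The proofs of the theorems are in the Appendices.

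## II. THE MODEL, THE ASSUMPTIONS, AND THE SCALES

The single-particle Hamiltonian is $-\frac{h^2}{2}\Delta+V(x)$ on $\mathbb R^d$. Throughout, $V$ is continuous, $V(x)\to+\infty$ as $|x|\to\infty$, and $V(0)=0$. Our general assumption is local.

**(H)** The potential is $C^1$ near $0$, and there
$$|\nabla V(x)-Ax|\le C|x|^{1+\alpha},\tag{1}$$
where $0<\alpha\le1$ and $A$ is a real symmetric matrix with lowest eigenvalue $-1$.

The other eigenvalues may be negative, zero or positive. Nothing is assumed about the classical motion away from the origin.

The value $-1$ is a choice of units. If $\omega$ is the largest instability rate and $x_0$ the size of the trap, we measure lengths in units of $x_0$ and energies in units of $m\omega^2x_0^2$. Then $h=\hbar/(m\omega x_0^2)$. We write
$$L=\ln(1/h).$$
By Weyl's law, $L=d^{-1}\ln N+O(1)$ when the Fermi energy is near $0$.

The finer results concern double wells with a barrier of order $2k$, where $k\ge1$ is an integer.

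**(D$_k$)** Here $d=1$, $V$ is smooth, and $V(x)=-\frac12x^{2k}+O(x^{2k+1})$. There are $x_-<0<x_+$ such that $V<0$ on $(x_-,0)\cup(0,x_+)$, $V>0$ outside $[x_-,x_+]$, and $V'(x_\pm)\ne0$.

Note that (D$_1$) implies (H). Under (H) we set $k=1$.

Kinetic and potential energies balance at the length $\ell=h^{1/(k+1)}$ and the energy $\ell^{2k}$. In these units, with $x=\ell X$, the Hamiltonian is
$$H_h=-\tfrac12\Delta+V_h,\qquad V_h(X)=\ell^{-2k}V(\ell X).\tag{2}$$
We denote the rescaled Fermi energy by $\mu$. For $k=1$ it is the parameter $\mu_1$ of Ref. [3].

## III. DETERMINANTAL STRUCTURE AND THE LIMITING KERNEL

### A. General framework

Let $E_j$ and $\psi_j$ be the eigenvalues and real orthonormal eigenfunctions of $H_h$. When the levels $E_j\le\mu$ are filled, the correlation functions of the rescaled positions are the determinants $\det[K_h(X_i,X_j;\mu)]$, with
$$K_h(X,Y;\mu)=\sum_{E_j\le\mu}\psi_j(X)\psi_j(Y).\tag{3}$$
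Under (H) we compare $H_h$ with $H=-\frac12\Delta+Q$, where $Q(X)=\frac12X\cdot AX$. This quadratic Hamiltonian is essentially self-adjoint on Schwartz functions.

### B. Representation by the propagator

Choose coordinates in which $A=\operatorname{diag}(\Omega_1^2,\dots,\Omega_d^2)$ and $\Omega_1^2=-1$. Mehler's kernel is
$$M_s(X,Y)=\prod_{i=1}^d\sqrt{\frac{\Omega_i}{2\pi\sinh\Omega_is}}\exp\left[-\Omega_i\frac{(X_i^2+Y_i^2)\cosh\Omega_is-2X_iY_i}{2\sinh\Omega_is}\right],\tag{4}$$
with $\Omega_i=0$ understood as a limit. It is holomorphic in the strip $0<\operatorname{Re}s<\pi$. There it is $O(e^{-|\operatorname{Im}s|/2})$, locally uniformly in $\operatorname{Re}s$, $X$ and $Y$, because the first factor decays at this rate and the others are bounded.

For $0<\operatorname{Re}s<\pi/2$, $M_s(\cdot,Y)$ is a Schwartz function solving $\partial_sM=-HM$. As $s\downarrow0$, the operator $M_s$ tends to the identity on test functions. After projection on a bounded spectral interval of $H$, the equation has unique solutions. Hence $M_s$ is the kernel of $e^{-sH}$ on test functions. Likewise, for $0<\tau<\pi/4$ and $g_Y=M_\tau(\cdot,Y)$,
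$$\langle g_X,e^{-itH}g_Y\rangle=M_{2\tau+it}(X,Y).\tag{5}$$

Fourier inversion gives the spectral density $n$ of $H$ and the kernel $K$ of its spectral projector on $(-\infty,\mu]$:
$$n(X,Y;E)=\int_\Gamma\frac{ds}{2\pi i}\,e^{sE}M_s(X,Y),\qquad K(X,Y;\mu)=\int_\Gamma\frac{ds}{2\pi is}\,e^{s\mu}M_s(X,Y).\tag{6}$$
Here $\Gamma$ is any vertical line in the strip, and $n=\partial_\mu K$. The function $e^{-2\tau E}n$ is bounded and Lipschitz in $E$. Moving $\Gamma$ shows that it is also integrable. For $d=1$, the IP kernel of Ref. [3] is $2^{1/4}K(2^{1/4}X,2^{1/4}Y;\mu)$.

### C. Representation by eigenfunctions

Let $d=1$. Denote by $f(X;E)$ the outgoing solution of $f''+(X^{2k}+2E)f=0$, which satisfies, as $X\to+\infty$,
$$f\sim X^{-k/2}e^{iF},\qquad f'\sim iX^{k/2}e^{iF},\qquad F(X)=\frac{X^{k+1}}{k+1}+\delta_{k1}E\ln X.\tag{7}$$
For real $E$ we have $\operatorname{Im}(\bar ff')=1$. On the side $\sigma=\pm$, any solution can be written as
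$$(2\pi)^{-1/2}\left[a_\sigma\bar f(\sigma X)+b_\sigma f(\sigma X)\right],\tag{8}$$
with incoming amplitudes $a$ and outgoing amplitudes $b$.

For $k=1$ the even and odd solutions are $e^{-iX^2/2}\,{}_1F_1(\frac14+\frac{iE}2;\frac12;iX^2)$ and $Xe^{-iX^2/2}\,{}_1F_1(\frac34+\frac{iE}2;\frac32;iX^2)$. Their standard asymptotics give $b=Sa$, where
$$S=\frac12\begin{pmatrix}s_e+s_o&s_e-s_o\\ s_e-s_o&s_e+s_o\end{pmatrix},\quad s_e=e^{-i\pi/4}\frac{\Gamma(\frac14-\frac{iE}2)}{\Gamma(\frac14+\frac{iE}2)},\quad s_o=e^{-3i\pi/4}\frac{\Gamma(\frac34-\frac{iE}2)}{\Gamma(\frac34+\frac{iE}2)}.\tag{9}$$
Let $\phi_+$ and $\phi_-$ be the solutions with $a=(1,0)$ and $a=(0,1)$, and put $\phi=(\phi_+,\phi_-)^{\mathsf T}$. Since $S$ is unitary and symmetric, $\phi=S\bar\phi$.

Let $G^0(X,Y)$ be the kernel of $(H-E-i0)^{-1}$. By the Wronskian formula, as a function of $X$ it has amplitudes $a=0$ and $b=2\pi i\phi(Y)$. Thus $G^0-\overline{G^0}$ is the homogeneous solution with $a=2\pi i\overline{\phi(Y)}$, and Stone's formula gives
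$$n(X,Y;E)=\frac1\pi\operatorname{Im}G^0(X,Y)=\sum_{\sigma=\pm}\phi_\sigma(X)\overline{\phi_\sigma(Y)}.\tag{10}$$
In the parity basis $(\phi_+\pm\phi_-)/\sqrt2$, Eqs. (6) and (10) prove the equality of the two expressions for the IP kernel, which Ref. [3] checked numerically.

Since $\phi_+$ and $\phi_-$ have no common zero, $n(X,X;E)>0$. This remains true for $d>1$: by Eq. (4), $n(X,X;\cdot)$ is then the convolution of the one-dimensional density with a nonzero positive measure.

## IV. THE KERNEL NEAR CRITICALITY

### A. The optimal error in any dimension

**Theorem 1.** *Assume (H). As $h\to0$, uniformly for $X,Y,\mu$ in bounded sets,*
$$|K_h(X,Y;\mu)-K(X,Y;\mu)|\le\frac{\pi}{L}\sqrt{n(X,X;\mu)\,n(Y,Y;\mu)}+O\!\left(\frac{\ln L}{L^2}\right).\tag{11}$$
*The constant $\pi$ is optimal in every dimension. Indeed, let $V(x)=V_1(|x|)$, where $V_1$ is even and satisfies (D$_1$). Then for every $\mu$ there are $\mu_h\to\mu$ such that*
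$$L\,|K_h(0,0;\mu_h)-K(0,0;\mu_h)|\to\pi\,n(0,0;\mu).$$

A wave packet needs a time $L/2$ to spread from the scale $\sqrt h$ to the size of the trap, and as long again to refocus. The main step of the proof is that the local propagator agrees with Eq. (5) for almost all of this time.

**Proposition.** *Assume (H) and fix a sufficiently small $\tau>0$. For small $h$, bounded $X,Y$, $h^{1/8}\le r\le L^{-16/\alpha}$ and $|t|\le L+4\ln r$,*
$$\Big|\sum_je^{-(2\tau+it)E_j}\psi_j(X)\psi_j(Y)-M_{2\tau+it}(X,Y)\Big|\le C\left[(Lr^\alpha)^{1/5}+h^{\alpha/24}\right].\tag{12}$$

We prove the Proposition in Appendix A, the bound (11) in Appendix B, and its optimality in Appendix C.

### B. The exact correction for double wells

Under (D$_k$), let $I_\sigma=\big|\int_0^{x_\sigma}\sqrt{-2V}\,dx\big|$. For $k=1$ define also
$$t_\sigma=\lim_{\epsilon\downarrow0}\Big(\Big|\int_{\sigma\epsilon}^{x_\sigma}\frac{dx}{\sqrt{-2V}}\Big|+\ln\epsilon\Big).$$
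The phase of a round trip in the well $\sigma$ is
$$\theta_\sigma(E)=\frac{2I_\sigma}{h}-\frac\pi2+\begin{cases}E\,(L+2t_\sigma),&k=1,\\0,&k\ge2.\end{cases}\tag{13}$$

For $k=1$ and $E=\mu$, form the unitary matrix $\Lambda=\operatorname{diag}(e^{i\theta_+},e^{i\theta_-})\,S$. Let $e^{i\gamma_1},e^{i\gamma_2}$ be its eigenvalues, with $0\le\gamma_j<2\pi$, and let $v_1,v_2$ be orthonormal eigenvectors. The solution $\xi_j=v_j^{\mathsf T}\phi$ has $|a_\sigma|=|b_\sigma|$, so we can choose the phase of $v_j$ to make it real. By Eq. (10), $n(X,Y;\mu)=\sum_j\xi_j(X)\xi_j(Y)$.

**Theorem 2.** *Assume (D$_1$) and fix $\epsilon>0$. As $h\to0$, uniformly for bounded $X,Y,\mu$ such that $\gamma_1,\gamma_2\in[\epsilon,2\pi-\epsilon]$,*
$$K_h(X,Y;\mu)=K(X,Y;\mu)+\frac1L\sum_{j=1,2}(\pi-\gamma_j)\,\xi_j(X)\xi_j(Y)+o\!\left(\frac1L\right).\tag{14}$$

The proof is in Appendix D. The excluded condition $\gamma_j\in2\pi\mathbb Z$ is the known quantization rule near a barrier top [5,6]. Some exclusion is necessary because $K_h$ jumps at each level.

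For a symmetric well the $\xi_j$ are even and odd. The correction to the density at the origin is then $(\pi-\gamma)\,n(0,0;\mu)/L$, where $\gamma=\theta_++\arg s_e$ modulo $2\pi$.

### C. Flat barriers

For $k\ge2$, Eq. (7) shows that all solutions of the limiting equation are square integrable. The operator $-\frac12\partial_X^2-\frac12X^{2k}$ is thus in Weyl's limit-circle case and needs a boundary condition at each end [15].

For $\theta=(\theta_+,\theta_-)\in(\mathbb R/2\pi\mathbb Z)^2$, let $H^\theta$ be its self-adjoint realization with the condition at $\sigma\infty$ that selects
$$u_\sigma(X;E)=\operatorname{Re}\left[e^{-i\theta_\sigma/2}f(\sigma X;E)\right].\tag{15}$$
This condition does not depend on $E$, because the asymptotics (7) do not. The spectrum of $H^\theta$ is discrete, simple and unbounded in both directions. Let $K^\theta(X,Y;\mu)$ be the kernel of its spectral projector on $(-\infty,\mu]$.

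**Theorem 3.** *Assume (D$_k$) with $k\ge2$, and fix $\mu\in\mathbb R$.*

*(a) Let $h\to0$ along a sequence on which the phases (13) converge modulo $2\pi$ to $\theta$. If $\mu$ is not an eigenvalue of $H^\theta$, then $K_h\to K^\theta$ locally uniformly in $X,Y$.*

*(b) Different $\theta$ give different kernels $K^\theta(\cdot,\cdot;\mu)$. The family $K_h(\cdot,\cdot;\mu)$ has a continuum of limit points as $h\to0$.*

The proof is in Appendix E.

## V. COUNTING STATISTICS NEAR THE CRITICAL POINT

Let $N_D$ be the number of fermions whose rescaled position lies in a bounded Borel set $D$. Its generating function $\langle z^{N_D}\rangle$ is the Fredholm determinant of $1+(z-1)K_h$ on $L^2(D)$.

By Hadamard's inequality, replacing $K_h$ by $K$ changes the $p$th term of the Fredholm series by at most $C^pp^{1+p/2}\sup_{D\times D}|K_h-K|/p!$. Under (H), the generating function therefore converges with an error $O(1/L)$, locally uniformly in $z$. The same holds for the hole probability and for each cumulant.

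Under the assumptions of Theorem 2, we insert Eq. (14) in $\langle N_D\rangle=\int_DK_h(X,X)\,dX$ and $\operatorname{Var}N_D=\langle N_D\rangle-\iint_{D\times D}K_h^2$. Up to $o(1/L)$, the deviations from the IP values are
$$\delta\langle N_D\rangle=\sum_j\frac{\pi-\gamma_j}{L}\int_D\xi_j^2,$$
$$\delta\operatorname{Var}N_D=\sum_j\frac{\pi-\gamma_j}{L}\left[\int_D\xi_j^2-2\iint_{D\times D}\xi_j(X)K(X,Y;\mu)\xi_j(Y)\,dX\,dY\right].$$

## VI. DISCUSSION AND CONCLUSION

### A. Size of the corrections

In one dimension, $n(0,0;0)=\Gamma(1/4)^2/(4\pi^2)\approx0.333$. The value computed in Ref. [3] gives $K(0,0;0)\approx0.112$. For a symmetric double well at $\mu=0$, the leading correction to the central density therefore has relative amplitude about $9.4/\ln N$. This suggests that ground-state data at realistic $N$ should not be compared with the IP kernel alone.

### B. Nonzero temperature

In the grand canonical ensemble, the step function in Eq. (3) is replaced by $1/(1+e^{\beta(E-\mu)})$. Assume (H), fix the rescaled inverse temperature $\beta>0$, and take $2\tau<\beta$. The Fourier transform of $e^{2\tau y}/(1+e^{\beta y})$ decays exponentially.

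We integrate this transform against the difference in Eq. (12). For $|t|\le L/2$ we use $r=h^{1/8}$. For larger $|t|$, both terms are bounded by the Cauchy–Schwarz inequality and the case $t=0$. The thermal kernel thus converges with an error $O(h^\delta)$ for some $\delta>0$, much faster than the ground-state kernel.

### C. Conclusion

A quadratically unstable critical point has a universal kernel in every dimension, and the rest of the trap enters at order at most $1/\ln N$. In a one-dimensional double well with a flat barrier, the trap enters at leading order.

For $d>1$ we have shown that the constant is optimal over the class (H), but particular potentials may converge faster. The exact correction for $d>1$ and flat barriers for $d>1$ remain open. We have not addressed the question, raised in Ref. [3], of a differential equation for the hole probability.

## APPENDIX A: THE PROPAGATOR UP TO THE RETURN TIME

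Write $U_h(t)=e^{-itH_h}$ and $U(t)=e^{-itH}$. Set
$$T=L+4\ln r,\qquad R=rh^{-1/2},\qquad\eta=r^\alpha,$$
so that $\eta L\le1$. Constants do not depend on $h$ or $r$. By Eq. (1), there is $r_0>0$ such that for $|X|\le r_0h^{-1/2}$,
$$|V_h-Q|\le Ch^{\alpha/2}|X|^{2+\alpha},\qquad|\nabla(V_h-Q)|\le Ch^{\alpha/2}|X|^{1+\alpha}.\tag{A1}$$

### 1. Reduction to Gaussian states

The sum in Eq. (12) equals $\langle g^h_X,U_h(t)g^h_Y\rangle$, where $g^h_Y=e^{-\tau H_h}(\cdot,Y)$. The Feynman–Kac formula gives
$$g^h_Y(X')=p_\tau(X',Y)\;\mathbb E\,e^{-\int_0^\tau V_h(b_s)\,ds}.$$
Here $p_\tau$ is the free heat kernel and $b$ is the Brownian bridge from $X'$ to $Y$. The same formula with $Q$ gives $g_Y$.

Since $V$ is bounded below and is $O(|x|^2)$ at $0$, both $V_h$ and $Q$ are at least $-C_0|X|^2$ everywhere. Put $b_*=\max_s|b_s|$. Distinguishing whether or not $b_*\le r_0h^{-1/2}$, we get from Eq. (A1)
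$$\min\Big(1,\int_0^\tau|V_h-Q|(b_s)\,ds\Big)\le Ch^{\alpha/2}(1+b_*)^3.$$
The inequality $|e^{-x}-e^{-y}|\le\min(1,|x-y|)\max(e^{-x},e^{-y})$ then yields
$$|g_Y^h-g_Y|(X')\le Ch^{\alpha/2}p_\tau(X',Y)\,\mathbb E\left[(1+b_*)^3e^{C_0\tau b_*^2}\right].$$
Now $b_*$ exceeds $|X'|+|Y|+x$ with probability at most $2d\,e^{-2x^2/(d\tau)}$. For small fixed $\tau$ and bounded $Y$, the right side is therefore at most $Ch^{\alpha/2}e^{-|X'|^2/(4\tau)}$. So we may replace $g^h$ by $g$ at the cost $O(h^{\alpha/2})$, for all $t$.

### 2. Heisenberg equations for a truncated potential

Let $\chi$ be smooth, equal to $1$ for $|X|\le1$ and to $0$ for $|X|\ge2$. Set $W=\chi(X/R)(V_h-Q)$ and $\tilde U(t)=e^{-it(H+W)}$. By Eq. (A1), $|\nabla W|\le C\eta|X|$ everywhere.

Let $Z=(\hat X,\hat P)$ be the vector of position and momentum operators. Let $\Phi(t)$ be the linear classical flow of $H$. Then $ZU(t)=\Phi(t)U(t)Z$ and $\|\Phi(t)\|\le Ce^{|t|}$.

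Multiplication by $W$ is bounded for the norm $\|g\|+\|Zg\|$, and $[Z,W]=-i(0,\nabla W)$. Commuting $Z$ through the Dyson series gives, whenever this norm is finite,
$$Z\tilde U(t)g=\Phi(t)\tilde U(t)Zg-\int_0^t\Phi(t-s)\tilde U(t-s)\,(0,\nabla W)\,\tilde U(s)g\,ds.$$
Apply Gronwall's inequality to $e^{-|t|}\|Z\tilde U(t)g\|$ and use $\eta L\le1$. For $|t|\le L$ we obtain
$$\|Z\tilde U(t)g\|\le Ce^{|t|}\|Zg\|,\qquad\|Z\tilde U(t)g-\Phi(t)\tilde U(t)Zg\|\le C\eta Le^{|t|}\|Zg\|.\tag{A2}$$

### 3. Removing the truncation

Let $g=g_Y$ and $\chi_R=\chi(2X/R)$. On the support of $\chi_R$ we have $V_h=Q+W$, so
$$H_h\chi_R-\chi_R(H+W)=-i\nabla\chi_R\cdot\hat P-\tfrac12\Delta\chi_R.$$
By Eq. (A2), this operator applied to $\tilde U(s)g$ has norm at most $Ce^{|s|}/R$. The same bound holds for $(1-\chi_R)\tilde U(s)g$. Duhamel's formula gives
$$\|U_h(t)g-\tilde U(t)g\|\le Ce^{|t|}/R\le Cr\qquad(|t|\le T/2).$$
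For $|t|\le T$ we evolve each of the two states for half the time:
$$\langle g_X,U_h(t)g_Y\rangle=\langle U_h(-t/2)g_X,U_h(t/2)g_Y\rangle=\langle g_X,\tilde U(t)g_Y\rangle+O(r).\tag{A3}$$

### 4. Comparison with the quadratic evolution

By complex conjugation we may take $t\ge0$. We have $|W|\le Ch^{\alpha/2}(1+|X|)^3$ and $\|(1+|X|)^3U(s)g_Y\|\le Ce^{3s}$. Duhamel's formula therefore gives
$$\|\tilde U(t)g_Y-U(t)g_Y\|\le Ch^{\alpha/4}\qquad(0\le t\le\alpha L/12).\tag{A4}$$

For later times we show that both overlaps are small. The flow $\Phi(t)$ multiplies $\Pi=\hat X_1+\hat P_1$ by $e^t$. Since $\Pi=e^{-iX_1^2/2}\hat P_1e^{iX_1^2/2}$, its spectral measure in the state $g_Y$ has a bounded density. Its commutators with $Z$ are scalars. For $0<\epsilon\le1$, the vector $g'=(\Pi-i\epsilon)^{-1}g_Y$ thus satisfies
$$\|g'\|\le C\epsilon^{-1/2},\qquad\|Zg'\|\le C\epsilon^{-2}.$$
The second bound in Eq. (A2) gives
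$$\langle g_X,\tilde U(t)\Pi g'\rangle=e^{-t}\langle\Pi g_X,\tilde U(t)g'\rangle+O(\eta L\epsilon^{-2}).$$
Since $g_Y=\Pi g'-i\epsilon g'$, it follows that
$$|\langle g_X,\tilde U(t)g_Y\rangle|\le C\left(\epsilon^{1/2}+e^{-t}\epsilon^{-1/2}+\eta L\epsilon^{-2}\right).$$
With $\epsilon=\max(e^{-t},(\eta L)^{2/5})$, this is at most $C[e^{-t/2}+(\eta L)^{1/5}]$.

The overlap (5) is also $O(e^{-t/2})$, and $e^{-t/2}\le h^{\alpha/24}$ for $t\ge\alpha L/12$. Combining this with Eqs. (A3) and (A4), and using $r\le(\eta L)^{1/5}$, proves the Proposition. ∎

## APPENDIX B: FROM THE PROPAGATOR TO THE KERNEL

For $c=(c_1,c_2)$ in a bounded subset of $\mathbb R^2$, define
$$\nu_h=\sum_j[c_1\psi_j(X)+c_2\psi_j(Y)]^2\delta_{E_j},$$
$$n_c(E)=c_1^2n(X,X;E)+2c_1c_2n(X,Y;E)+c_2^2n(Y,Y;E).$$
Consider the positive measures $\rho_h(dy)=e^{-2\tau y}\nu_h(\mu+dy)$ and $\rho(dy)=e^{-2\tau y}n_c(\mu+y)\,dy$. The Proposition with $r=L^{-16/\alpha}$ shows that their masses are bounded, and that their Fourier transforms obey
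$$|\hat\rho_h(t)-\hat\rho(t)|\le CL^{-3}\quad\text{for }|t|\le T=L-(64/\alpha)\ln L.\tag{B1}$$
We must estimate $\mathcal E_c=\int_{y\le0}e^{2\tau y}\,d(\rho_h-\rho)$, which is the quadratic form of $K_h-K$ on the two points $X,Y$.

Let $\mathbf 1$ denote the indicator of $y\le0$. Beurling's construction [12], after rescaling, provides bounded entire functions $B^\pm$ with Fourier support in $[-1,1]$ such that $q^\pm=\mathbf 1-B^\pm$ satisfy, on the real line,
$$q^+\le0\le q^-,\qquad\int q^\pm\,dy=\mp\pi,\qquad|q^\pm(y)|\le\frac C{1+y^2}.\tag{B2}$$

Choose an even Schwartz function $w_0\ge0$ with $w_0(0)=1$ and Fourier support in $[-1,1]$. Put $w=(1+\tau y)^2w_0$ and $T_1=T-1$, and decompose
$$e^{2\tau y}\mathbf 1=w(y)q^\pm(T_1y)+w(y)B^\pm(T_1y)+(e^{2\tau y}-w)\mathbf 1.$$

The second term has a bounded Fourier transform supported in $[-T,T]$. By Eq. (B1), it contributes $O(L^{-2})$ to $\mathcal E_c$.

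The third term vanishes at $0$ together with its first derivative, so its transform is $O((1+|t|)^{-3})$. It also contributes $O(L^{-2})$, by Eq. (B1) for $|t|\le T$ and the bound on the masses for $|t|>T$. For either sign, we conclude that
$$\mathcal E_c=\int w(y)\,q^\pm(T_1y)\,d(\rho_h-\rho)+O(L^{-2}).\tag{B3}$$

The density of $w\rho$ is bounded and Lipschitz, with value $n_c(\mu)$ at $0$. Hence
$$\int w\,q^\pm(T_1y)\,d\rho=\mp\frac{\pi n_c(\mu)}{T_1}+O\!\left(\frac{\ln L}{L^2}\right).$$
The integral against $\rho_h$ has the sign of $q^\pm$. Dropping it gives an upper and a lower bound, and so
$$|\mathcal E_c|\le\pi n_c(\mu)/L+O(\ln L/L^2).$$

Finally take $c=(c_1,\pm c_1^{-1})$ with $c_1^4=n(Y,Y;\mu)/n(X,X;\mu)$. These vectors are bounded, because $n$ is continuous and positive on the diagonal. The two values of $\mathcal E_c$ differ by $4(K_h-K)(X,Y;\mu)$. The two values of $n_c(\mu)$ add up to $4\sqrt{n(X,X;\mu)n(Y,Y;\mu)}$. This proves Eq. (11). ∎

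We shall also need the bound
$$\rho_h([y_0,y_0+1/L])\le C/L\quad\text{for all }y_0.\tag{B4}$$
It follows by testing Eq. (B1) with $(\sin x/x)^2$, where $x=T(y-y_0)/2$. The transform of this function is supported in $[-T,T]$ and has bounded $L^1$ norm, and the density of $\rho$ is bounded.

## APPENDIX C: MATCHING THE BARRIER TO THE WELLS

### 1. The decaying solution

We include a centrifugal term in order to treat radial potentials.

**Lemma.** *Assume (D$_k$) and fix $\lambda\in\mathbb R$. The solution of $u''+(2E-2V_h-\lambda X^{-2})u=0$ that decays at $+\infty$ can be normalized so that, as $h\to0$,*
$$u(X)-\operatorname{Re}\left[e^{-i\theta_+(E)/2}f(X;E)\right]\to0.$$
*Here $f$ solves the equation with $-2V_h$ replaced by $X^{2k}$ and has the asymptotics (7). The convergence is in $C^1$ on compact subsets of $(0,\infty)$, or of $\mathbb R$ if $\lambda=0$. It is uniform for bounded real $E$.*

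The statement for the left well follows by reflection.

*Proof.* Fix $x_1\in(0,x_+)$ and a large $R$, and put $P=(2E-2V_h-\lambda X^{-2})^{1/2}$. On $[R,x_1/\ell]$, the function $-2V_h$ is $X^{2k}$ times a smooth positive function of $\ell X$. Hence $P\asymp X^k$, $P'=O(X^{k-1})$ and $P''=O(X^{k-2})$ there, uniformly in $h$.

For a real solution $u$, let $J=P^{1/2}u-iP^{-1/2}u'$. Then $J'=iPJ+(P'/2P)\bar J$. With $\kappa=P'/(4iP^2)=O(X^{-k-1})$, this gives
$$(J+\kappa\bar J)'=iP(J+\kappa\bar J)+\kappa'\bar J+\frac{\kappa P'}{2P}J.$$
The last two terms are $O(X^{-k-2})|J|$. By Gronwall's inequality, $Je^{-i\int P}$ is constant on $[R,x_1/\ell]$ up to a relative error $O(R^{-2})$.

At $x_1$ we use the Airy connection formula for a simple turning point [16, Ch. 11]. It states that the decaying solution can be normalized so that
$$J(x_1/\ell)=\exp\Big(\frac{i\pi}4-i\int_{x_1/\ell}^{X_t}P\,dX\Big)+o(1),$$
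where $X_t$ is the outer zero of $P$. The formula is uniform under small smooth changes of the potential and the energy. This covers the centrifugal term, which is $O(h^2)$ for $x\ge x_1$ in the original units.

It remains to evaluate the phase. Let $P_0=\sqrt{-2V_h}$. On $[R,x_1/\ell]$ we have $P=P_0+E/P_0+O(X^{-3})$. Beyond $x_1$, the action is differentiable in the unscaled energy $\ell^{2k}E=O(h)$, and the centrifugal term changes the phase by $o(1)$. Therefore
$$\int_R^{X_t}P\,dX=\int_R^{x_+/\ell}\Big(P_0+\frac E{P_0}\Big)dX+O(R^{-2})+o(1),$$
where $o(1)$ refers to $h\to0$ at fixed $R$.

The integral of $P_0$ is $I_+/h-R^{k+1}/(k+1)+o(1)$. That of $1/P_0$ is $L/2+t_+-\ln R+o(1)$ if $k=1$, and $O(1/R)+o(1)$ if $k\ge2$. In both cases
$$J(R)=e^{iF(R)-i\theta_+/2}+O(1/R)+o(1).$$

The same Gronwall estimate applies to the limiting equation on $[R,\infty)$. It shows that $f$ exists and that the solution $\operatorname{Re}(af)$ has $J(R)=ae^{iF(R)}+O(|a|/R)$. So the limiting solution with the same Cauchy data as $u$ at $R$ has $a=e^{-i\theta_+/2}+O(1/R)+o(1)$. It differs from $u$ by $o(1)$ on compact sets, since $V_h$ converges there. Letting $h\to0$ and then $R\to\infty$ completes the proof. ∎

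### 2. Optimality of the constant in Theorem 1

Let $V(x)=V_1(|x|)$. Only radial eigenfunctions contribute to $K_h(0,0;\cdot)$; for $d=1$ these are the even ones. For them, $u=|X|^{(d-1)/2}\psi$ solves the equation of the Lemma with $\lambda=(d-1)(d-3)/4$.

The solution regular at the origin, normalized by $\psi(0)=1$, converges in $C^1$ near $|X|=1$, uniformly for bounded $E$. Its limit is $\operatorname{Re}[a(E)f]$, with $a(E)$ continuous and nonzero. At an eigenvalue, its Wronskian with the decaying solution vanishes. By the Lemma this requires
$$\sin\left[\theta_+(E)/2+\arg a(E)\right]=o(1).$$

For $E=\mu+\zeta/L$ with $0\le\zeta\le4\pi$, the bracket equals an $h$-dependent constant plus $\zeta/2+o(1)$. This window thus contains a closed energy interval of length $(2\pi-o(1))/L$ free of radial eigenvalues.

On that interval $K_h(0,0;\cdot)$ is constant, while $K(0,0;\cdot)$ increases by $(2\pi-o(1))\,n(0,0;\mu)/L$. At one endpoint the error is at least half of this increase. Equation (11) gives the matching upper bound. ∎

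## APPENDIX D: THE EXACT CORRECTION VIA THE GREEN'S FUNCTION

By compactness, it suffices to prove Eq. (14) along sequences $h\to0$ on which $X,Y,\mu$, the numbers $e^{i\theta_\sigma(\mu)}$, and $\gamma_j,v_j$ all converge. We use the same letters for the limits.

### 1. The Green's function on the scale of the level spacing

For $\operatorname{Im}z>0$, let $u_\sigma$ solve $H_hu=zu$, decay at $\sigma\infty$ and satisfy $u_\sigma(0)=1$. The Weyl function $m_\sigma(z)=\sigma u_\sigma'(0)$ is meromorphic and has positive imaginary part in the upper half-plane [15]. The kernel of $(H_h-z)^{-1}$ is
$$G_h(X,Y;z)=-\frac{2\,u_-(\min(X,Y))\,u_+(\max(X,Y))}{m_+(z)+m_-(z)}.\tag{D1}$$
The function $\Theta_\sigma=(m_\sigma-i)/(m_\sigma+i)$ is holomorphic and bounded by $1$ in the upper half-plane. It is therefore the Poisson integral of its values on the real axis.

Put $z=\mu+\zeta/L$. For real $\zeta$, Eq. (13) and the Lemma show that $\Theta_\sigma$ converges to the value obtained from
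$$m_\sigma^\infty(\zeta)=\frac{f'(0)+e^{i(\theta_\sigma+\zeta)}\bar f'(0)}{f(0)+e^{i(\theta_\sigma+\zeta)}\bar f(0)},\qquad f=f(\cdot;\mu).$$
For $\operatorname{Im}\zeta>0$, the solution $u=f+e^{i(\theta_\sigma+\zeta)}\bar f$ has $\operatorname{Im}(\bar uu')=1-|e^{i\zeta}|^2>0$. Thus $\operatorname{Im}m_\sigma^\infty>0$, and the corresponding $\Theta_\sigma^\infty$ is also a Poisson integral. By dominated convergence, $m_\sigma\to m^\infty_\sigma$ throughout $\operatorname{Im}\zeta>0$.

By Eq. (D1), $G_h(X,Y;\mu+\zeta/L)$ converges to the Green's function $G$ of the inverted parabola at energy $\mu$ with the boundary conditions $a_\sigma=e^{i(\theta_\sigma+\zeta)}b_\sigma$.

Write $G=G^0+\phi(X)^{\mathsf T}a$. Its outgoing amplitudes are $b=2\pi i\phi(Y)+Sa$. Since $\phi=S\bar\phi$, the boundary conditions become
$$a=e^{i\zeta}\Lambda\left[2\pi i\overline{\phi(Y)}+a\right].$$
Solving in the basis $v_j$ and using Eq. (10), we find
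$$\frac1\pi\operatorname{Im}G=\sum_j\xi_j(X)\xi_j(Y)\operatorname{Re}\frac{1+e^{i(\zeta+\gamma_j)}}{1-e^{i(\zeta+\gamma_j)}}.$$
The last factor is the Poisson integral of $2\pi\sum_{p\in\mathbb Z}\delta_{2\pi p-\gamma_j}$.

Pointwise convergence of Poisson integrals of positive measures implies vague convergence of the measures. With $\nu_h$ as in Appendix B, we thus have, vaguely,
$$L\,\nu_h(\mu+d\zeta/L)\to2\pi\sum_j[c_1\xi_j(X)+c_2\xi_j(Y)]^2\sum_{p\in\mathbb Z}\delta_{2\pi p-\gamma_j}.\tag{D2}$$

### 2. The sawtooth

Multiply Eq. (B3) by $L$ and set $y=\zeta/L$. The test function tends locally uniformly to $q^+(\zeta)$. Its only discontinuity is at $0$, which is not an atom of the limit in Eq. (D2). By Eqs. (B2) and (B4), the region $|\zeta|>\zeta_0$ contributes $O(1/\zeta_0)$, uniformly in $h$. Hence
$$L\,\mathcal E_c\to\sum_j[c_1\xi_j(X)+c_2\xi_j(Y)]^2\Big[2\pi\sum_{p\in\mathbb Z}q^+(2\pi p-\gamma_j)-\int q^+\Big].$$

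For $|t|>1$, the transform $\int q^+e^{-ity}\,dy$ equals that of the step function, namely $i/t$. By continuity this also holds at $|t|=1$. Poisson summation then evaluates the last bracket as
$$\sum_{p\ne0}\frac ip\,e^{-ip\gamma_j}=2\sum_{p\ge1}\frac{\sin p\gamma_j}{p}=\pi-\gamma_j.$$
Polarization in $c$ gives Eq. (14). ∎

## APPENDIX E: FLAT BARRIERS

### 1. Convergence along subsequences

We use the notation of Appendix D, without rescaling $z$. By the Lemma, $\Theta_\sigma(E)$ converges for real $E$ to the corresponding function for $H^\theta$. The Poisson formula extends this to $\operatorname{Im}z>0$.

By Eq. (D1), $G_h(X,Y;z)$ then converges to the Green's function of $H^\theta$, locally uniformly in $X,Y$. The measures $\nu_h$ therefore converge vaguely to those of $H^\theta$, also along convergent sequences of points $X,Y$.

We must exclude a loss of mass at $E=-\infty$. Let $X$ be bounded, and let $E_j\le-E_*$ with $E_*$ large. On $[X-1,X+1]$,
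$$(\psi_j^2)''\ge4(V_h-E_j)\psi_j^2\ge2|E_j|\psi_j^2.$$
Hence, for $0\le s\le1$,
$$\psi_j(X+s)^2+\psi_j(X-s)^2\ge2\psi_j(X)^2\cosh\big(\sqrt{2|E_j|}\,s\big).$$
Integrating in $s$ gives $\psi_j(X)^2\le C|E_j|^{-3}\int_{X-1}^{X+1}\psi_j^2$. Since $\operatorname{Im}G_h(Y,Y;i)=\sum_j\psi_j(Y)^2/(1+E_j^2)$, it follows that
$$\sum_{E_j\le-E_*}\psi_j(X)^2\le\frac C{E_*}\int_{X-1}^{X+1}\operatorname{Im}G_h(Y,Y;i)\,dY\le\frac{C'}{E_*}.$$
The same bound holds for $H^\theta$, so $K^\theta$ is finite and continuous. As $\mu$ is not an atom of the limiting measure, polarization in $c$ proves Theorem 3(a).

### 2. The limits are distinct

Write $\mathcal W(u,v)=uv'-u'v$, and let $u_\pm$ now be the solutions (15). The eigenvalues of $H^\theta$ are the zeros of the analytic function $\mathcal W(E)=\mathcal W(u_-,u_+)$. At a zero we have $u_-=\varkappa u_+$ with $\varkappa\ne0$, and Green's identity gives $\mathcal W'(E)=2\varkappa\|u_+\|^2$. The zeros are thus simple, and $\varkappa$ has opposite signs at consecutive eigenvalues.

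Suppose that $K^\theta=K^{\theta'}$ at the given $\mu$. Take an eigenfunction $u=u_-=\varkappa u_+$ of $H^\theta$ below $\mu$. Take an eigenfunction $v$ of $H^{\theta'}$ above $\mu$, normalized in the same way, with constant $\varkappa'$.

These functions are orthogonal, since the two projectors coincide. By Green's identity, $\mathcal W(u,v)$ then has equal limits at $\pm\infty$. By Eq. (7) this reads
$$\varkappa\varkappa'\sin\frac{\theta'_+-\theta_+}2+\sin\frac{\theta'_--\theta_-}2=0.$$
Keep $v$ fixed and use two consecutive eigenfunctions $u$. Their constants $\varkappa$ differ, so both sines vanish and $\theta=\theta'$.

Finally, the phases (13) follow the line $\theta(s)=(2I_+s-\frac\pi2,\,2I_-s-\frac\pi2)$ on the torus, with $s=1/h$. Linear flows on a torus are recurrent, so every point of this line is a limit point as $h\to0$.

At $E=\mu$, the logarithmic derivatives $m_\sigma=\sigma u_\sigma'(0)/u_\sigma(0)$ satisfy $\partial m_\sigma/\partial\theta_\sigma=1/(2u_\sigma(0)^2)>0$. So $m_++m_-$ is strictly increasing in $s$ between its poles. Consequently $\mathcal W(\mu)$, which is analytic in $s$, vanishes only at isolated values of $s$. For all other $s$, part (a) shows that $K^{\theta(s)}$ is a limit point of $K_h$. This proves Theorem 3(b). ∎

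## References

[1] D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. A **94**, 063622 (2016); arXiv:1609.04366.

[2] A. Deleporte and G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.

[3] N. R. Smith, D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, *Noninteracting trapped Fermions in double-well potentials: inverted parabola kernel*, arXiv:2001.11706.

[4] F. Bornemann, *On the scaling limits of determinantal point processes with kernels induced by Sturm–Liouville operators*, arXiv:1104.0153.

[5] Y. Colin de Verdière and B. Parisse, Commun. Partial Differ. Equations **19**, 1535 (1994); Ann. Inst. H. Poincaré Phys. Théor. **61**, 347 (1994).

[6] P. M. Bleher, Commun. Math. Phys. **165**, 621 (1994).

[7] R. Brummelhuis, T. Paul and A. Uribe, Duke Math. J. **78**, 477 (1995).

[8] I. Alexandrova, J.-F. Bony and T. Ramond, *Resolvent and scattering matrix at the maximum of the potential*, arXiv:0711.0879.

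[9] P. Bérard, Math. Z. **155**, 249 (1977).

[10] M. Combescure and D. Robert, Asymptot. Anal. **14**, 377 (1997); S. De Bièvre and D. Robert, Int. Math. Res. Not. **2003**, 667.

[11] N. Anantharaman and S. Nonnenmacher, Ann. Inst. Fourier **57**, 2465 (2007).

[12] J. D. Vaaler, Bull. Amer. Math. Soc. **12**, 183 (1985).

[13] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators* (AMS, 1997).

[14] D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr and N. R. Smith, *Kernels for noninteracting fermions via a Green's function approach with applications to step potentials*, arXiv:2009.12882.

[15] G. Teschl, *Mathematical Methods in Quantum Mechanics*, 2nd ed. (AMS, 2014), Ch. 9.

[16] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974).
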